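# Causal Graphs on Which $k$-PC Needs Superpolynomially Many Samples Under Every Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-PC algorithm learns causal structure from independence tests that condition on at most $k$ variables. It is sound with an independence oracle under $k$-faithfulness. We show that this guarantee has no polynomial-sample counterpart for linear Gaussian models, even if the parameters are chosen in the algorithm's favor. For all large $n$, we construct a DAG with $n$ nodes and in-degree two on which *every* such model leaves some node with correlation at most $\exp(-cn^{1/9})$, in absolute value, with one of its descendants. For each fixed $k$, this yields DAGs of in-degree $k+2$ on which $k$-PC, with tests of level at most $1/4$, needs $\exp(\Omega(n^{1/9}))$ samples to find the skeleton of the $k$-essential graph, whatever the parameters. On the same DAGs, $(k+2)$-PC needs only $O(\log n)$ samples for suitable parameters. Conversely, every DAG of bounded in-degree has a model in which all marginally d-connected pairs have correlation at least $\exp(-O(\sqrt n))$. For nonnegative coefficients, this last bound is optimal up to the constant in the exponent.

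## 1 Introduction

Constraint-based methods reconstruct a causal graph from the outcomes of conditional independence (CI) tests. Since tests with many conditioning variables are hard to carry out, several methods use only low-order tests [1–4]. Kocaoglu [1] describes what tests of order at most $k$ can reveal through the *$k$-closure* of a DAG. This graph joins every pair of nodes that no set of at most $k$ nodes d-separates. He also gives the $k$-PC algorithm and proves that, with a CI oracle, it is sound for the equivalence class of the closure.

Restricting the order has a cost. To keep an edge of the closure, the algorithm must detect dependence between its endpoints, which may be far apart in the DAG. For some parameters this is clearly hopeless, as on a long chain with weak edges. However, the same chain is easy once its edges are strong. We ask whether parameters that make the closure detectable always exist.

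Finite-sample guarantees for the PC algorithm rest on *strong faithfulness*, a lower bound on the relevant nonzero partial correlations [5, 6]. The closest work to ours is by Uhler, Raskutti, Bühlmann and Yu [7], who show that strong faithfulness fails on a large fraction of the Gaussian parameter space. Such volume bounds do not rule out good parameters. Sondhi and Shojaie [8] prove consistency of a low-order variant of PC under conditions that make long paths negligible. Their target is the true graph, whereas the closure has to record long paths.

In this paper, we construct sparse DAGs for which the set of good Gaussian parameters is empty. The obstruction appears already in marginal correlations, and it requires no restriction on the signs or sizes of the coefficients or on the noise variances (Theorem 3.7). For fixed $k$, it gives an $\exp(\Omega(n^{1/9}))$ sample size lower bound for $k$-PC with tests of level at most $1/4$ (Theorem 4.1). These DAGs are not hard in themselves: for suitable parameters, two more conditioning variables reduce the sample size to $O(\log n)$ (Theorem 4.2). For $k=0$ and bounded in-degree, we show that the exponent $1/9$ in the correlation bound cannot be raised above $1/2$, and that $1/2$ is the exact exponent for nonnegative coefficients (Proposition 3.2 and Theorem 3.9).

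The proof turns correlations into a discrepancy problem on paths. Our layered graph is a variant of the one that Hoppenworth, Xu and Xu [9] use for shortcut sets, which builds on [10–12]. Discrepancy lower bounds for unique shortest paths appear in [13], and our moment calculation is in the spirit of the trace bound [14]. Those results concern $\pm1$ colorings. Here the coefficients are arbitrary reals, so the graph itself must force local errors that no choice of coefficients can cancel.

## 2 Background

We use the standard notions of d-separation, skeleton and unshielded collider, as in [1]. A *source* is a node without parents. Logarithms are natural, and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 2.1 ([1]).** Nodes $a,b$ of a DAG $D$ are *$k$-covered* if no set of at most $k$ other nodes d-separates them.

The $k$-covered pairs are the adjacencies of the $k$-closure $\mathcal C_k(D)$. They are also the adjacencies of the *$k$-essential graph*, which represents the equivalence class of the closure.

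For each pair of nodes, $k$-PC searches the conditioning sets of size at most $k$. If a test accepts independence, it deletes the edge and records the set. It then orients an unshielded triple as a collider when the middle node is absent from the recorded set. Its remaining steps do not use the data.

**Definition 2.2 (Gaussian model).** A *Gaussian model* on $D$ is given by
$$X_v=\sum_{u\to v}\beta_{uv}X_u+\varepsilon_v,$$
with real coefficients $\beta_{uv}$ and independent centered Gaussian noises of positive variance. We write $\rho_{ab|S}$ for partial correlations and $\rho_{ab}$ for correlations.

The *total effect* of $s$ on $t$ is the sum, over directed paths from $s$ to $t$, of the product of the coefficients on the path. Rescaling all variables to unit variance preserves correlations and the signs of the coefficients. In such a *standardized* model, if $s$ is a source, then $\rho_{st}$ equals the total effect of $s$ on $t$.

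**Definition 2.3 (Level).** A test of $a\perp\!\!\!\perp b\mid S$ is a possibly randomized function of $N$ independent samples of $(X_a,X_b,X_S)$. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every nondegenerate Gaussian law with $\rho_{ab|S}=0$.

We will use the restricted invertibility theorem of Bourgain and Tzafriri [15]. The following is the case $\epsilon=1/2$ of Theorem 2 of Spielman and Srivastava [16], applied to a projection and the standard basis.

**Theorem 2.4 ([16]).** *Let $\Pi$ be an orthogonal projection on $\mathbb R^\nu$ of rank at least $\nu/2$. There is a set $T$ of at least $\lfloor\nu/8\rfloor$ coordinates such that $\|\Pi x\|^2\ge\|x\|^2/8$ for every $x$ supported on $T$.*

## 3 Weak Dependence with Small Conditioning Sets

We measure the weakest dependence that $k$-PC has to detect in order to find its skeleton.

**Definition 3.1 ($k$-margin).** The *$k$-margin* of a Gaussian model on $D$ is the minimum of $|\rho_{ab|S}|$ over all $k$-covered pairs $a,b$ and all sets $S$ of at most $k$ other nodes.

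If each node has at most one parent, the $0$-margin can be made arbitrarily close to $1$ by letting each node nearly copy its parent. With two parents, a node has to divide its variance between them.

**Proposition 3.2.** *For every $m\ge1$ there is a DAG with $m^2+2m$ nodes and in-degree two on which every Gaussian model with nonnegative coefficients has a source $s$ and a descendant $t$ with $\rho_{st}\le2^{-m/2}$.*

*Proof.* Take the nodes $(i,j)\ne(0,0)$ with $0\le i,j\le m$. For $i,j\ge1$, give $(i,j)$ the parents $(i-1,j)$ and $(i,j-1)$. Standardize the model. All correlations are nonnegative, so the two coefficients into a node satisfy $\beta^2+\beta'^2\le1$. Hence $\beta\beta'\le1/2$.

For $i,j\geq 1$, there is exactly one directed path from the source $(i,0)$ to $(i,m)$, and exactly one from the source $(0,j)$ to $(m,j)$. These $2m$ paths use every edge once. The product of the $2m$ corresponding correlations is therefore at most $2^{-m^2}$. ∎

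This argument fails for signed coefficients. A node can subtract two nearly equal parents and amplify the difference, so standardized coefficients can be arbitrarily large. We will instead show that gains and losses cannot balance on all paths at once.

### 3.1 Routes and Colors

Fix $\Delta=10^7$. For an integer $P\ge1$, put $L=2P^2$ and $K=\Delta^2P^2$. We use a DAG with layers $0,\dots,L$ whose edges join consecutive layers. It carries an indexed family $\mathcal R$ of directed paths from layer $0$ to layer $L$, called *routes*.

Vertices in layers $1,\dots,L-1$ are *interior*. A *transition* at an interior vertex is a pair consisting of an incoming and an outgoing edge. For an edge or transition $x$, let $\mathbf 1_x\in\mathbb R^{\mathcal R}$ indicate the routes that use $x$.

**Lemma 3.3.** *There is such a DAG $H$, with $M$ vertices per layer, $8\le M=O(P^7)$, and $\nu=(L-1)M$ interior vertices, for which the following hold.*

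1. *Every vertex outside the last layer has $\Delta+1$ children.*
2. *Each route is the only directed path between its endpoints.*
3. *Each vertex lies on exactly $K$ routes, and each edge lies on at most $K/\Delta$ routes.*
4. *Summing over ordered pairs of transitions, $\sum_{\theta,\theta'}\langle\mathbf 1_\theta,\mathbf 1_{\theta'}\rangle^2\le72\,\nu K^2/\Delta^2$.*

The proof is in Section A.1.

**Definition 3.4.** A *coloring* assigns a color $\chi_v(e)\in\{1,2,3\}$ to each interior vertex $v$ and each edge $e$ incident to it. A $3\times3$ table $\tau$ is *additive* if it has the form $\tau(x,x')=f(x)+f'(x')$. We write $\tau^\circ$ for the component of a table $\tau$ orthogonal to the additive tables.

Given a coloring, a real number $u_e$ for each edge, and a table $\tau_v$ for each interior vertex, define
$$F(R)=\sum_{e\in R}u_e+\sum_{v\in R\text{ interior}}\tau_v\big(\chi_v(e^-_{R,v}),\chi_v(e^+_{R,v})\big).\tag{1}$$
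Here $e^-_{R,v}$ and $e^+_{R,v}$ are the edges by which the route $R$ enters and leaves $v$. The next lemma says that non-additive tables at suitably chosen vertices cannot be cancelled, either by each other or by the edge terms.

**Lemma 3.5.** *There are a coloring of $H$ and a set $T$ of at least $\nu/16$ interior vertices such that, for all numbers $u_e$ and all tables $\tau_v$ that are additive for $v\notin T$,*
$$\sum_{R\in\mathcal R}F(R)^2\ \ge\ \frac K{144}\sum_{v\in T}\|\tau_v^\circ\|_F^2 .$$

*Proof Sketch.* Under a random coloring, the non-additive parts at different vertices contribute nearly orthogonal vectors to $F$. Transitions far outnumber edges, so the edge terms can absorb only a small subspace of these contributions. Theorem 2.4 selects a set $T$ that stays away from this subspace. The full proof is in Section A.2.

### 3.2 The Construction

Fix the coloring and the set $T$ from Lemma 3.5. We build a DAG $G'$ by replacing each interior vertex $v$ of $H$ with a *junction*. A junction has entry nodes $p_1,p_2,p_3$ and exit nodes $q_1,q_2,q_3$, connected as follows.

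- If $v\notin T$, there is one middle node $o$, with edges $p_x\to o$ and $o\to q_x$ for $x=1,2,3$.
- If $v\in T$, there are two middle nodes $o,o'$, with edges
$$p_1,p_2\to o\to q_1,q_2,\qquad p_2,p_3\to o'\to q_2,q_3,\qquad p_1\to q_3,\qquad p_3\to q_1.$$

An edge $e=(u,v)$ of $H$ now runs from exit $\chi_u(e)$ of $u$ to entry $\chi_v(e)$ of $v$. Vertices in the first and last layers remain single nodes.

Given coefficients on $G'$, let $g_{xx'}$ be the total effect of $p_x$ on $q_{x'}$ in the junction at $v$. When these nine numbers are nonzero, put $\tau_v(x,x')=\log|g_{xx'}|$.

**Lemma 3.6.** *If $v\notin T$, then $\tau_v$ is additive. If $v\in T$, then $\|\tau_v^\circ\|_F\ge1/5$.*

*Proof.* For $v\notin T$ we have $g_{xx'}=\beta_{p_xo}\beta_{oq_{x'}}$, which gives the first claim.

For $v\in T$, the two paths from $p_2$ to $q_2$ have weights $g_{12}g_{21}/g_{11}$ and $g_{23}g_{32}/g_{33}$. Hence
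$$\frac{g_{12}g_{21}}{g_{11}g_{22}}+\frac{g_{23}g_{32}}{g_{33}g_{22}}=1.$$
Two reals with absolute values in $(2/3,3/2)$ cannot sum to $1$. Indeed, their sum has absolute value above $4/3$ if the signs agree, and below $5/6$ otherwise. So for $x=1$ or $x=3$,
$$|\tau_v(x,2)+\tau_v(2,x)-\tau_v(x,x)-\tau_v(2,2)|\ge\log(3/2)>2/5.$$
The expression on the left vanishes on additive tables. By Cauchy–Schwarz, it is at most $2\|\tau_v^\circ\|_F$. ∎

We can now prove our main result.

**Theorem 3.7.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some DAG $G_n$ on $n$ nodes has the following properties. Every node has at most two parents and two children, and the skeleton has no 4-cycle. In every Gaussian model on $G_n$, some source $s$ and some descendant $t$ of $s$ satisfy*
$$|\rho_{st}|\le\exp(-cn^{1/9}).$$

*Proof.* For a route $R$, let $g(R)$ be the total effect in $G'$ of its first node on its last node. We claim that, for any real coefficients on $G'$, some route satisfies
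$$|g(R)|\le e^{-P/240}\quad\text{or}\quad|g(R)|\ge e^{P/240}.\tag{2}$$
The coefficient vectors with this property form a closed set. By density, we may therefore assume that all coefficients and all junction effects $g_{xx'}$ are nonzero.

By Lemma 3.3(2), every directed path of $G'$ between the endpoints of $R$ follows $R$. Thus $g(R)$ is the product of the coefficients on the edges of $R$ and the junction effects along it. In other words, $\log|g(R)|=F(R)$ in (1), with $u_e=\log|\beta_e|$. There are $MK$ routes, so Lemmas 3.5 and 3.6 give
$$\max_RF(R)^2\ \ge\ \frac1{MK}\cdot\frac K{144}\cdot\frac\nu{16}\cdot\frac1{25}=\frac{L-1}{240^2}\ \ge\ \frac{P^2}{240^2}.$$
This proves (2).

Next we reduce the degrees. While a node $x$ has three or more parents, replace two edges $u\to x$, $u'\to x$ with $u\to y$, $u'\to y$, $y\to x$, where $y$ is a new node. Treat children in the symmetric way. Finally, subdivide every edge, which leaves no cycle of length below six in the skeleton.

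Each of these operations preserves sources and the ancestral relations among old nodes. Moreover, any coefficients on the new graph induce coefficients on the old graph with the same total effects between old nodes: multiply along the path that replaced each edge. Hence (2) holds for the final graph.

This graph has at most $CP^9$ nodes for an absolute constant $C$. Take $P=\lfloor(n/C)^{1/9}\rfloor$ and add isolated nodes to obtain $G_n$. In a standardized model each $g(R)$ is a correlation, so the second alternative in (2) is impossible. ∎

To pass to higher orders, let $G^{(k)}$ be obtained from a DAG $G$ by adding a set $Z$ of $k$ new sources, each a parent of every node of $G$.

**Corollary 3.8.** *For every $k\ge0$ and all $n$ as in Theorem 3.7, the DAG $G_n^{(k)}$ has in-degree at most $k+2$, and every Gaussian model on it has $k$-margin at most $\exp(-cn^{1/9})$.*

*Proof.* Given $X_Z$, the other variables have the covariance matrix of a Gaussian model on $G_n$. Theorem 3.7 gives a node $s$ and a descendant $t$ with $|\rho_{st|Z}|\le\exp(-cn^{1/9})$. A set that d-separates $s$ and $t$ must contain $Z$, and it must also block a directed path inside $G_n$. So the pair is $k$-covered. ∎

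### 3.3 A Margin That Is Always Attainable

For $k=0$, the margin cannot be forced much below the value in Proposition 3.2.

**Theorem 3.9.** *Every DAG with $n$ nodes and in-degree at most $d$, where $d\ge1$, has a Gaussian model with positive coefficients in which every $0$-covered pair satisfies*
$$\rho_{ab}\ge\exp\big(-2(3+\log d)\sqrt n\big).$$

*Proof Sketch.* Let each variable be a convex combination of its parents and its noise. Connect each ancestor to each descendant by a shortest path. Two such paths merge at most once, which limits how often they compete for weight. A minimax argument then finds weights that serve all the paths. The full proof is in Section A.3.

Thus, on the worst DAG with $n$ nodes and in-degree two, the best $0$-margin lies between $\exp(-O(n^{1/2}))$ and $\exp(-\Omega(n^{1/9}))$. With nonnegative coefficients it is $\exp(-\Theta(\sqrt n))$.

## 4 Learning $k$-essential Graphs from Samples

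A small margin defeats $k$-PC regardless of which tests of a given level it uses.

**Theorem 4.1.** *Run $k$-PC with tests of level $\alpha$ on $N$ samples from a Gaussian model on $D$ with $k$-margin $\mu\le1/\sqrt2$. The output has the skeleton of the $k$-essential graph of $D$ with probability at most*
$$\alpha+\mu\sqrt{N/2}.$$
*In particular, let $\alpha\le1/4$ and let $n$ be sufficiently large. Under every Gaussian model on $G_n^{(k)}$, success probability $1/2$ requires $N\ge\frac18\exp(2cn^{1/9})$.*

*Proof.* Let $(a,b,S)$ attain the margin. The skeleton is correct only if the test for this triple rejects.

Let $p$ be the law of $(X_a,X_b,X_S)$, and let $q=p(x_S)\,p(x_a|x_S)\,p(x_b|x_S)$. Then $q$ is a nondegenerate Gaussian law satisfying the null hypothesis, and
$$\mathrm{KL}(p\|q)=-\tfrac12\log(1-\mu^2)\le\mu^2.$$
By Pinsker's inequality, the laws of $N$ samples from $p$ and from $q$ are within total variation distance $\mu\sqrt{N/2}$. The test rejects under $q$ with probability at most $\alpha$, which proves the first claim. The second follows from Corollary 3.8. ∎

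For example, take the grid of Proposition 3.2 with $m=40$, which has $1680$ nodes. With any nonnegative coefficients and $\alpha=0.05$, $0$-PC needs more than $10^{11}$ samples to succeed with probability $1/2$.

On $G_n^{(k)}$, the difficulty can be removed by raising the order of the tests.

**Theorem 4.2.** *For each $k\ge0$ there is a constant $C_k$ such that every $G_n^{(k)}$ has a Gaussian model with the following property. For $0<\delta<1$ and $N\ge C_k\log(n/\delta)$, $(k+2)$-PC with thresholded partial correlation tests of level at most $1/4$ finds the skeleton and the unshielded colliders of $G_n^{(k)}$ with probability at least $1-\delta$.*

*Proof Sketch.* At order $k+2$, parent sets separate all non-adjacent pairs. The algorithm then only has to detect dependence across one or two edges, as in the adjacency and orientation faithfulness conditions of [17]. A small constant coefficient on the edges of $G_n$ keeps these dependences bounded away from zero. The full proof is in Section A.4.

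The skeleton and the unshielded colliders determine all d-separations [18], and therefore determine the $k$-essential graph. In this model, tests of order $k+2$ thus learn the target of $k$-PC from logarithmically many samples.

## 5 Discussion

The lower bound does not extend to all model classes. On any DAG with $n$ nodes, let $X_v$ be the logical OR of its parents and an independent Bernoulli variable with mean $q=1/(n+1)$. Let $A$ and $B$ be the ancestor sets of $a$ and $b$, including the nodes themselves. If these sets intersect, then
$$\operatorname{Cov}(X_a,X_b)=(1-q)^{|A\cup B|}\big(1-(1-q)^{|A\cap B|}\big)\ge\frac1{e(n+1)}.$$
So binary variables can make every marginal dependence of $G_n$ polynomially large, while Gaussian variables cannot.

Theorem 4.1 concerns recovery of the $k$-essential graph by individual tests of order at most $k$. It does not apply to estimators that combine the whole covariance matrix. It is also compatible with the experiments in [1], which score the output against the true DAG or its essential graph rather than the closure.

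Two questions remain open. For signed coefficients, we do not determine the exponent between $1/9$ and $1/2$, and the constants in Theorem 3.7 make it a purely asymptotic result. We also prove no analogue of Theorem 3.9 for $k\ge1$.

## 6 Conclusion

For every fixed $k$, there are DAGs of bounded in-degree whose $k$-closure contains an extremely weak dependence under every Gaussian model. The oracle soundness of $k$-PC therefore cannot be turned into a polynomial sample guarantee on all such DAGs by any satisfiable condition on the Gaussian parameters. Such a guarantee has to restrict the graph further, weaken the target, or allow larger conditioning sets.

# Appendix

## A Proofs

### A.1 Proof of Lemma 3.3

Put $r=\Delta P$, so that $K=r^2$. For each step $i=1,\dots,L$, take an offset $\pi_i\in\{0,\dots,P-1\}$, to be fixed later. For integers $0\le a<r$ and $0\le j\le\Delta$, define
$$j_i(a)=\Big\lfloor\frac{a+\pi_i}P\Big\rfloor\in\{0,\dots,\Delta\},\qquad w_i(j)=\sum_{l=1}^j(lP-\pi_i)\in[0,\Delta^2P].$$
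We have
$$(a+\tfrac12)j-w_i(j)=\sum_{l=1}^j\big(a+\tfrac12+\pi_i-lP\big).\tag{3}$$
The $l$-th summand is positive for $l\le j_i(a)$ and negative otherwise. Hence $j_i(a)$ is the unique maximizer of (3) over $j$.

Each layer of $H$ is a copy of the group
$$\Gamma=\mathbb Z_{\Delta L+1}\times\mathbb Z_{\Delta L+1}\times\mathbb Z_{\Delta^2PL+1},$$
so $M=|\Gamma|=O(P^7)$. For each label $j\in\{0,\dots,\Delta\}$, the vertex $\gamma$ of layer $i-1$ has an edge to layer $i$. This edge ends at $\gamma+(j,0,w_i(j))$ if $i$ is even, and at $\gamma+(0,j,w_i(j))$ if $i$ is odd. This gives (1) of the lemma.

A route is indexed by a vertex of layer $0$ and two *directions* $a_0,a_1\in\{0,\dots,r-1\}$. At step $i$ it takes the edge with label $j_i(a_{i\bmod2})$.

**Uniqueness.** Consider a directed path with labels $l_1,\dots,l_L$ and the same endpoints as a route. The three coordinates of its total displacement are nonnegative and smaller than the respective moduli. They therefore agree with those of the route as integers. Hence the two paths give the same value to
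$$\sum_i\big[(a_{i\bmod2}+\tfrac12)l_i-w_i(l_i)\big].$$
By (3), the labels of the route are the unique maximizer of this sum. This proves part 2.

**Loads.** A route is determined by its directions and any one of its vertices. So each vertex lies on $r^2=K$ routes. At a given step, at most $P$ values of the relevant direction produce a given label. So each edge lies on at most $Pr=K/\Delta$ routes. This proves part 3.

**Overlaps.** The sum in part 4 counts the tuples $(R,R',i,i')$ for which $R$ and $R'$ have the same transition in layer $i$ and the same transition in layer $i'$. By part 2, such routes also coincide between these layers. They therefore coincide on a window of $q=|i-i'|+2$ consecutive edges. For each $q\in\{2,\dots,L\}$ there are at most $2(L-1)$ choices of $(i,i')$.

Choose the offsets independently and uniformly. Then
$$\Pr[j_i(a)=j_i(a')]=\max(0,\,1-|a-a'|/P).$$
A window of length $q$ contains at least $h=\lfloor q/2\rfloor$ steps of each parity. The expected number of pairs $(a,a')$ whose labels agree at all steps of one parity in the window is thus at most
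$$r\Big(1+2\sum_{l=1}^P(1-l/P)^h\Big)\le r\Big(1+\frac{2P}{h+1}\Big)\le r\Big(1+\frac{4P}q\Big).$$
The two parities use independent offsets. Once the directions of both routes are chosen, the first vertex of the window determines both routes. The expectation of the sum in part 4 is therefore at most
$$2(L-1)Mr^2\sum_{q=2}^L\Big(1+\frac{4P}q\Big)^2\le2\nu r^2(2L+32P^2)=72\nu r^2P^2=\frac{72\nu K^2}{\Delta^2}.$$
Fix offsets for which the sum is at most its expectation. ∎

### A.2 Proof of Lemma 3.5

Let $1,\zeta_1,\zeta_2$ be an orthonormal basis of the real functions on $\{1,2,3\}$ under the uniform distribution. Then $\zeta_1^2+\zeta_2^2=2$ at every point.

Choose all colors independently and uniformly. For a transition $\theta=(e,e')$ at $v$ and an index $\kappa=(\kappa_1,\kappa_2)\in\{1,2\}^2$, put
$$\xi_{\theta,\kappa}=\zeta_{\kappa_1}(\chi_v(e))\,\zeta_{\kappa_2}(\chi_v(e')),\qquad\phi_{v,\kappa}=K^{-1/2}\sum_{\theta\text{ at }v}\xi_{\theta,\kappa}\mathbf 1_\theta.$$
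The random variables $\xi_{\theta,\kappa}$ are centered and orthonormal, and they satisfy $\xi_{\theta,\kappa}^2\le4$. The families at different vertices are independent.

Let $\Phi$ be the matrix with the $4\nu$ columns $\phi_{v,\kappa}$. Let $Q$ be the orthogonal projection onto the span of the edge indicators $\mathbf 1_e$.

***Claim 1:*** $\mathbb E\|\Phi^\top\Phi-I\|_F^2\le130\nu/\Delta$.

*Proof of Claim 1.* For $v\ne v'$, independence and orthonormality give
$$\mathbb E\langle\phi_{v,\kappa},\phi_{v',\kappa'}\rangle^2=K^{-2}\sum_{\theta\text{ at }v}\ \sum_{\theta'\text{ at }v'}\langle\mathbf 1_\theta,\mathbf 1_{\theta'}\rangle^2.$$
By Lemma 3.3(4), these entries contribute at most $16\cdot72\,\nu/\Delta^2\le2\nu/\Delta$ in total.

For $v=v'$, the inner product is the average of $\xi_{\theta,\kappa}\xi_{\theta,\kappa'}$ over the $K$ routes through $v$, where $\theta$ is the transition of the route at $v$. Each term has mean $1$ if $\kappa=\kappa'$ and mean $0$ otherwise, and it has variance at most $4$. Two terms are independent unless their routes share an edge at $v$. By Lemma 3.3(3), at most $2K^2/\Delta$ ordered pairs of routes do so. Hence the average has variance at most $8/\Delta$, and these $16\nu$ entries contribute at most $128\nu/\Delta$. ∎

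***Claim 2:*** $\mathbb E\|Q\Phi\|_F^2\le68\nu/\sqrt\Delta$.

*Proof of Claim 2.* Let $W$ be the matrix with columns $\mathbf 1_\theta$. The rank of $Q$ is at most the number of edges, which is $LM(\Delta+1)\le4\Delta\nu$. By orthonormality, Cauchy–Schwarz and Lemma 3.3(4),
$$\mathbb E\|Q\Phi\|_F^2=\frac4K\operatorname{tr}(QWW^\top)\le\frac4K\|Q\|_F\|W^\top W\|_F\le\frac4K\sqrt{4\Delta\nu}\,\frac{K\sqrt{72\nu}}\Delta\le\frac{68\nu}{\sqrt\Delta}.\qquad∎$$

Let $Y\subseteq\mathbb R^{4\nu}$ be spanned by the eigenvectors of the positive semidefinite matrix $\Phi^\top(I-Q)\Phi$ with eigenvalue below $1/2$. Then
$$\|(I-Q)\Phi y\|^2\ge\tfrac12\operatorname{dist}(y,Y)^2\quad\text{for all }y.\tag{4}$$

***Claim 3:*** *Some coloring has $\dim Y\le\nu/8$.*

*Proof of Claim 3.* Write $d=\dim Y$. Every unit vector $y\in Y$ satisfies
$$y^\top(I-\Phi^\top\Phi)y+\|Q\Phi y\|^2\ge1/2.$$
Summing over an orthonormal basis of $Y$ gives
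$$\frac d2\le\sqrt d\,\|I-\Phi^\top\Phi\|_F+\|Q\Phi\|_F^2\le\frac d4+\|I-\Phi^\top\Phi\|_F^2+\|Q\Phi\|_F^2.$$
Claims 1 and 2 now give $\mathbb E\,d\le(520/\Delta+272/\sqrt\Delta)\nu$. This is below $\nu/8$ for $\Delta=10^7$. ∎

Fix such a coloring. View each $y\in\mathbb R^{4\nu}$ as four vectors $y^\kappa\in\mathbb R^\nu$. Let $Y'\subseteq\mathbb R^\nu$ be spanned by all $y^\kappa$ with $y\in Y$ and $\kappa\in\{1,2\}^2$. Then $\dim Y'\le\nu/2$.

Apply Theorem 2.4 to the projection $\Pi$ onto the orthogonal complement of $Y'$. It gives a set $T$ with $|T|\ge\lfloor\nu/8\rfloor\ge\nu/16$. If all four components of a vector $y$ are supported on $T$, then
$$\operatorname{dist}(y,Y)^2\ge\sum_\kappa\|\Pi y^\kappa\|^2\ge\|y\|^2/8.\tag{5}$$

Now take numbers $u_e$ and tables $\tau_v$ as in the lemma, and expand
$$\tau_v^\circ(x,x')=\sum_\kappa y_{v,\kappa}\,\zeta_{\kappa_1}(x)\zeta_{\kappa_2}(x').$$
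Then $y_{v,\kappa}=0$ for $v\notin T$, and $\sum_v\|\tau_v^\circ\|_F^2=9\|y\|^2$. In equation (1), the terms $u_e$ and the additive parts of the tables contribute a linear combination of edge indicators. The remainder is $\sqrt K\,\Phi y$. By (4) and (5),
$$\|F\|^2\ge\|(I-Q)F\|^2=K\|(I-Q)\Phi y\|^2\ge\frac K{16}\|y\|^2=\frac K{144}\sum_{v\in T}\|\tau_v^\circ\|_F^2.\qquad∎$$

### A.3 Proof of Theorem 3.9

For each node $v$, add an auxiliary parent $v^*$ that represents its noise. Give the edges distinct powers of two as lengths, so that shortest directed paths are unique. For each original node $a$ and each original ancestor $s$ of $a$, including $a$ itself, let $\sigma_{s,a}$ be the shortest directed path from $s^*$ to $a$.

Say that two paths *merge* at $v$ if they enter $v$ by different edges. Two of the paths $\sigma_{s,a}$ merge at most once, an observation familiar from distance preservers [19]. Indeed, two common nodes occur in the same order on both paths, and uniqueness forces the subpaths between them to coincide.

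Let $w$ assign positive weights to the edges, with the weights into each original node summing to one. Define
$$\ell_w(\sigma)=\sum_{e\in\sigma}\log(1/w_e).$$
For a distribution $\omega$ on the paths $\sigma_{s,a}$, the mean $\mathbb E_\omega\ell_w$ is continuous, convex in $w$ and linear in $\omega$. Both domains are convex, and that of $\omega$ is compact. Under these conditions the minimax theorem [20] gives
$$\inf_w\max_\sigma\ell_w(\sigma)=\sup_\omega\inf_w\mathbb E_\omega\ell_w.\tag{6}$$

Fix $\omega$. Let $f_e$ be the probability that the random path uses the edge $e$, and let $f_v=\sum_{e\text{ into }v}f_e$. Then
$$\inf_w\mathbb E_\omega\ell_w=\sum_{v:f_v>0}f_vH_v,$$
where $H_v$ is the entropy of the distribution $(f_e/f_v)_{e\text{ into }v}$.

This distribution has at most $d+1$ outcomes. Let $1-\eta_v$ be its largest probability. The binary entropy of $\eta$ is at most $2\sqrt\eta$, so
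$$H_v\le2\sqrt{\eta_v}+\eta_v\log d\le(2+\log d)\sqrt{\eta_v}.$$
Two independent paths drawn from $\omega$ merge at $v$ with probability $\sum_{e\text{ into }v}f_e(f_v-f_e)\ge f_v^2\eta_v$. Since they merge at most once, $\sum_vf_v^2\eta_v\le1$. By Cauchy–Schwarz,
$$\sum_vf_vH_v\le(2+\log d)\sqrt n.$$
By (6), some $w$ satisfies $\ell_w(\sigma_{s,a})\le(3+\log d)\sqrt n$ for all the paths.

Set $X_v=\sum_{u\to v}w_{uv}X_u+w_{v^*v}\varepsilon_v$, where the sum is over the original parents and the $\varepsilon_v$ are independent standard Gaussians. By induction and the triangle inequality, every $X_v$ has variance at most one.

A $0$-covered pair $a,b$ has a common ancestor $s$, possibly $a$ or $b$ itself. All weights are positive, so the contribution of $\varepsilon_s$ alone gives
$$\rho_{ab}\ge\operatorname{Cov}(X_a,X_b)\ge e^{-\ell_w(\sigma_{s,a})-\ell_w(\sigma_{s,b})}\ge e^{-2(3+\log d)\sqrt n}.\qquad∎$$

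### A.4 Proof of Theorem 4.2

Use unit noise variances, coefficient $1$ on the edges out of $Z$, and a small coefficient $\beta>0$ on the edges of $G_n$. All constants in this proof depend only on $k$.

Let $A$ be the adjacency matrix of $G_n$, with $A_{uv}=1$ when $u\to v$. Its row and column sums are at most two. Therefore $(I-\beta A^\top)^{-1}-I$ has absolute row sums $O(\beta)$, and the covariance matrix satisfies $\Sigma(\beta)=\Sigma(0)+O(\beta)$ entrywise.

The principal submatrices of $\Sigma(0)$ with at most $k+4$ rows belong to a finite list of positive definite matrices that does not depend on $n$. Partial correlations are Lipschitz on a fixed neighborhood of this list. We take $\beta$ small enough that the corresponding submatrices of $\Sigma(\beta)$ lie within half the radius of that neighborhood.

Call a triple $(a,b,S)$ with $|S|\le k+2$ and $a,b\notin S$ *critical* if one of the following holds:

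- $a$ and $b$ are adjacent;
- there is an unshielded collider $(a,v,b)$ with $v\in S$;
- there is an unshielded non-collider $(a,v,b)$ with $v\notin S$.

***Claim:*** *There are $\beta,\lambda>0$ such that $|\rho_{ab|S}|\ge\lambda$ for all critical triples.*

*Proof of Claim.* **Suppose $Z\not\subseteq S$.** Put $z=|Z\setminus S|\ge1$ and $q=|S\setminus Z|$. At $\beta=0$, the conditional covariance matrix of $X_{Z\setminus S}$ given $X_S$ is $I-\frac q{1+qz}J$, where $J$ is the all-ones matrix. Hence $\operatorname{Cov}(X_a,X_b\mid X_S)$ equals
$$\frac z{1+qz},\qquad\frac1{1+qz},\qquad\frac{-q}{1+qz}$$
when zero, one or two of $a,b$ lie in $Z$, respectively.

In the last case, a critical triple has a common child of $a$ and $b$ in $S$, so $q\ge1$. Thus all these critical partial correlations are bounded away from zero at $\beta=0$. By the Lipschitz bound, they remain so for small $\beta$.

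**Suppose $Z\subseteq S$.** Then $a$ and $b$ lie in $G_n$. So does the middle node $v$, if there is one, because nodes of $Z$ are never colliders. Given $X_Z$, the covariance matrix on $G_n$ is
$$I+\beta(A+A^\top)+\beta^2\big(A^2+A^\top A+(A^\top)^2\big)+O(\beta^3).$$
Conditioning further on $S\setminus Z$ subtracts $\beta^2$ from the $(a,b)$ entry for each common neighbor of $a$ and $b$ in that set, up to an error $O(\beta^3)$.

For adjacent $a,b$, the conditional covariance is thus $\beta+O(\beta^2)$. Otherwise $v$ is their only common neighbor in $G_n$, since there is no 4-cycle. The conditional covariance is then
$$\beta^2\big(\mathbf 1[v\text{ is a non-collider}]-\mathbf 1[v\in S]\big)+O(\beta^3)=\pm\beta^2+O(\beta^3).$$
The conditional variances are $1+O(\beta)$. Fixing a sufficiently small $\beta$ proves the claim. ∎

By Bernstein's inequality for products of Gaussians and a union bound, $N\ge C_k\log(n/\delta)$ samples estimate every entry of $\Sigma$ to any prescribed constant accuracy, with probability at least $1-\delta$. By the Lipschitz bound, we can then ensure that all sample partial correlations of order at most $k+2$ have error below $\lambda/2$.

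Reject independence when $|\hat\rho_{ab|S}|>\lambda/2$. Under any Gaussian null, $\mathbb E\hat\rho_{ab|S}^2=O(1/N)$, so these tests have level at most $1/4$ when $C_k$ is large.

On the event above, no adjacent pair is separated. Every non-adjacent pair is separated, because the parents of one of the two nodes d-separate it and number at most $k+2$. No recorded separating set forms a critical triple with its pair. Hence the recorded set contains the middle node of an unshielded triple exactly when that node is a non-collider. The skeleton and all unshielded colliders are therefore found correctly. ∎
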